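# Robust Fingerprinting Codes and the Value of an Exhausted Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a sample of size $n$ is still worth after $k\gg n^2$ adaptively chosen statistical queries. Steinke and Ullman showed that an efficient algorithm then cannot be accurate on much more than half of the queries. We show that for queries with values in $[-1,1]$, and $k$ up to exponential in $n$, the best achievable number of $\alpha$-accurate answers is
$$k/\lceil 1/\alpha\rceil+\Theta\big((nk)^{2/3}\big),$$
unless $1/\alpha$ is an integer, in which case the second term drops to $\Theta(n\sqrt k)$. The first term is what guessing achieves without any data. The best total squared error is $k-\Theta(n\sqrt k)$. Our hardness result extends to every bounded reward function and to algorithms that may decline to answer.

We also solve the corresponding problem for interactive fingerprinting codes. With $n$ colluders, false accusation probability $\delta$, and a $\beta$ fraction of errors, the optimal length is $\Theta\big(n^2\log(1/\delta)/(\frac12-\beta)^3\big)$. For every fixed $\beta\in(0,\frac12)$ we find the exact leading constant.

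## 1 Introduction

Benchmarks and public data sets often stay in use long after every guarantee against overfitting has expired. The theory of adaptive data analysis says when the guarantees expire. We ask what the data are worth afterwards.

We use the model of Dwork et al. [DFH+15] and Hardt and Ullman [HU14]. An *oracle* receives $n$ independent samples from an unknown distribution $\mathcal D$. An *analyst* submits $k$ queries $q$ with values in $[-1,1]$, choosing each after seeing the previous answers. An answer is *$\alpha$-accurate* if it is within $\alpha$ of $q(\mathcal D)=\mathbb E_{x\sim\mathcal D}[q(x)]$.

The regime $k\lesssim n^2$ is now well understood. Improving on [DFH+15, BNS+16], Gribelyuk et al. [GLL+26] showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice for all answers to be accurate. Steinke and Ullman [SU15] showed that $O(n^2)$ queries force an inaccurate answer. Their attack is also robust: on $O(n^2/\gamma^4)$ queries, no efficient oracle can be accurate a $\frac12+\gamma$ fraction of the time.

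This leaves room for very useful oracles. One might be $0.01$-accurate on 49% of exponentially many queries, where guessing achieves 1%. Another might return a short list containing an accurate answer, or answer only the queries it is confident about. We rule out all of these. We also show that the sample keeps a polynomially decaying advantage over guessing, and we find the rate of decay.

**Theorem 1.1 (Informal).** *Fix $\alpha\in(0,1)$, and let $n^2\le k\le 2^{cn}$. Against a worst-case analyst, the best achievable expected number of $\alpha$-accurate answers is*
$$\frac{k}{\lceil 1/\alpha\rceil}+\begin{cases}\Theta\big((nk)^{2/3}\big)&\text{if }1/\alpha\notin\mathbb Z,\\ \Theta\big(n\sqrt k\big)&\text{if }1/\alpha\in\mathbb Z.\end{cases}$$
*The best achievable expected total squared error is $k-\Theta(n\sqrt k)$.*

The oracles attaining these bounds are efficient. As in [HU14, SU15], the impossibility results hold for all oracles in high dimension. Assuming one-way functions, they also hold for efficient oracles in low dimension when $k$ is polynomial in $n$.

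The exponent $2/3$ comes from a bound that holds however the answers are evaluated.

**Theorem 1.2 (Informal).** *Suppose that each answer earns a bounded reward depending on the answer and on $q(\mathcal D)$. Let $v$ be the reward achievable without data, allowing a small constant tolerance in $q(\mathcal D)$. If the oracle may skip queries and pays $v+\gamma$ for each one it answers, then an analyst can hold its expected total profit to $O(n^2/\gamma^2)$, even over $2^n$ queries.*

The attack of [SU15] is built on *interactive fingerprinting codes*. For these codes our question asks for the price of tolerating a $\beta$ fraction of errors. The best length we know of is $O(n^2\log(1/\delta)/(\frac12-\beta)^4)$, from [SU15].

**Theorem 1.3 (Informal).** *The optimal length of an interactive fingerprinting code robust to a $\beta$ fraction of errors is $\Theta\big(n^2\log(1/\delta)/(\frac12-\beta)^3\big)$. For fixed $\beta\in(0,\frac12)$, as $n\to\infty$ and $\delta\to0$, it is*
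$$(2+o(1))\,\frac{n^2\ln(1/\delta)}{\kappa(\beta)},\qquad \kappa(\beta)=\sup_{0<s<1}\ s^2\Big(1-\frac{2\beta}{1-\sin(\pi s/2)}\Big).$$

The lower bounds apply to all codes, including those with correlated and adaptively chosen columns.

### 1.1 Techniques

The cube has a simple explanation. Let $\gamma=\frac12-\beta$, and suppose the colluders bias a coin by about $\gamma$ toward their own bits. They can be caught in an error only on a constant column, and traced only on a non-constant one. The code can therefore afford only an $O(\gamma)$ fraction of non-constant columns. Each of these reveals $O(\gamma^2/n^2)$ information about a given colluder.

Our code uses a score function that solves a Riccati equation. Integration by parts then removes all dependence on the adversary except through its error rate. The matching adversary has two difficulties: the code can vary how often it traces, and it can concentrate on a few users at a time. We handle the first by Blackwell approachability. For the second, we weight each colluder by the square root of its remaining information budget.

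Our analyst never accuses anyone. In each round it sorts the population into classes by suspicion and gives each class its own bias. Using several classes removes a logarithmic factor from the $n\sqrt k$ bounds. Our oracles lean slightly toward the empirical answer and stop using the data at a random time. They are designed so that every query that leaks information also earns reward.

### 1.2 Additional Related Work

Interactive fingerprinting goes back to Fiat and Tassa [FT01]. The codes of [LDR+13, SU15] and ours descend from that of Tardos [Tar03], whose lower bound also compares a coalition with the same coalition minus one member. Using constant columns for robustness is an idea of Bun, Ullman, and Vadhan [BUV14]. Other relaxations of the marking assumption appear in [GP99, FSD18].

For non-interactive codes without errors, the constant $2$ comes from the capacity results of Amiri and Tardos [AT09] and Huang and Moulin [HM12]. The latter explain the arcsine distribution through Fisher information. We also borrow the ideas of tailoring the score to a worst-case attack [OSD15] and of accusing by a sequential test [Laa15].

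We analyze our oracles through mutual information, following [RZ16, FS18]. The contrast between $k^{2/3}$ and $\sqrt k$ parallels the classification of partial monitoring games [BFP+14], where it also reflects whether exploration is costly.

### 1.3 Organization

Section 2 proves Theorem 1.3. Section 3 proves Theorem 1.2 and the hardness half of Theorem 1.1, and Section 4 gives the matching oracles. Sections 3 and 4 use nothing from Section 2 except identity (1).

## 2 Robust Interactive Fingerprinting Codes

### 2.1 Definition and Optimal Length

We use the game of [SU15]. An adversary secretly chooses a coalition of $n$ out of $N$ users. In each of $\ell$ rounds:

1. The code chooses a column $c\in\{\pm1\}^N$.
2. The adversary sees the bits of the *surviving* (not yet accused) coalition members and answers $a\in\{\pm1\}$.
3. The code may accuse any users.

A round is an *error* if $a\ne c_i$ for every $i\in[N]$. A run is *sound* if at most $\delta(N-n)$ users outside the coalition are accused.

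**Definition 2.1.** The code *wins* if the run is sound and has more than $\beta\ell$ errors. Let $\ell^*$ be the least length of a code that wins with probability at least $2/3$ against every adversary.

Throughout this section, $\gamma=\frac12-\beta$, $L=\ln(1/\delta)$, and $\operatorname{err}(s)=\frac12(1-\sin\frac{\pi s}2)$. Thus
$$\kappa(\beta)=\sup\{\rho s^2:\ \rho,s\in(0,1),\ (1-\rho)\operatorname{err}(s)>\beta\}.$$

**Theorem 2.2.** *Let $\delta$ be below a sufficiently small absolute constant, and let $N-n\ge12/\delta$.*

1. *For all $n\ge1$ and $0\le\beta<\frac12$, we have $\ell^*=\Theta(n^2L/\gamma^3)$, with absolute constants.*
2. *For fixed $\beta\in(0,\frac12)$, we have $\ell^*=(2+o(1))\,n^2L/\kappa(\beta)$ as $n\to\infty$ and $\delta\to0$.*

**Remark 2.3.**

- The construction works for all $N$ and $\delta$. It fails to force more than $\beta\ell$ errors with probability $(\delta/4)^{\Omega(n)}$, compared with $\delta^{\Omega(\gamma n)}$ in [SU15].
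- As $\gamma\to0$ we have $\kappa\sim128\gamma^3/(27\pi^2)$. Small error rates are already costly: $\kappa(0)=1$, but $\kappa(1/75)\approx0.37$.

We use the correlation identity of [SU15]. If $c_1,\dots,c_{n'}\in\{\pm1\}$ are independent with mean $\theta$, then for every $f$,
$$\mathbb E\Big[f(c)\sum_i(c_i-\theta)\Big]=(1-\theta^2)\,\frac{d}{d\theta}\mathbb E[f(c)].\tag{1}$$
It follows by differentiating $\prod_i(1+\theta c_i)/2$. We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $M$ with probability at most $1/M$.

### 2.2 The Construction

The parameters are $\rho,s,\tau\in(0,1)$. Define
$$\chi(\varphi,a)=\frac{a\,s\cos(s\varphi)}{1+a\sin(s\varphi)},\qquad A=\frac{2s}{\cos(\pi s/2)},\qquad \bar u=\frac{2A}{n\sqrt\tau},\qquad\varphi_0=\arcsin(1-\tau).$$
We require $\bar u\le\frac12$ and $A^2\le n/2$.

> **The code.** All scores start at $0$. In each round:
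>
> - With probability $1-\rho$ (a *test*), issue a constant column of uniformly random sign.
> - Otherwise (a *probe*), draw $\varphi$ uniformly from $[-\frac\pi2,\frac\pi2]$ and issue independent bits of mean $\theta=\sin\varphi$. Let $a$ be the answer. If $|\varphi|\le\varphi_0$, add to the score of each user $i$
> $$u_i-\big(\tfrac12+\bar u\big)\frac{\chi(\varphi,a)^2}{n^2},\qquad\text{where } u_i=\frac{(c_i-\theta)\,\chi(\varphi,a)}{n\cos\varphi}.$$
> - Accuse every user whose score is at least $\ln(2/\delta)$.

Direct computation gives
$$\partial_\varphi\chi+\tfrac12\chi^2=-\tfrac12s^2,\qquad \chi(\varphi,1)-\chi(\varphi,-1)=\frac{2s}{\cos(s\varphi)}.\tag{2}$$
The two values of $\chi$ have opposite signs, so $|\chi|\le A$. Since $\cos\varphi_0\ge\sqrt\tau$, we get $|u_i|\le\bar u$.

### 2.3 Proof of Soundness

**Proposition 2.4.** *The run is sound except with probability $e^{-\delta(N-n)/6}$.*

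*Proof.* Condition on the round types, the biases, the coalition's bits, and the adversary's coins. These determine the answers, and the scores of the innocent users are then independent.

For an innocent user, $u_i$ has mean $0$ and variance $\chi^2/n^2$. For $|u|\le\bar u$ we have $e^u\le1+u+(\frac12+\bar u)u^2$, so the exponential of the score is a supermartingale. By Ville's inequality the user is accused with probability at most $\delta/2$. A Chernoff bound finishes the proof. ∎

### 2.4 Proof of Completeness

Let $A_0=2s/\cos(s\varphi_0)\in[2s,A]$ and $\lambda=\frac{2A_0\rho}{\pi n(1-\rho)}$. For each round, let $\xi$ be the total score increment of the surviving members plus
$$\lambda\big(\mathbb 1[\text{the round is a test and an error}]-\beta\big).$$
The expectations in the next two lemmas are conditional on the past.

**Lemma 2.5.** *We have $\mathbb E\xi\ge\mu_0$, where*
$$\mu_0=\frac\rho n\Big[\frac{s^2\varphi_0}{\pi}+\frac{2A_0}\pi\Big(\operatorname{err}(s)-\frac\beta{1-\rho}-\frac{n\tau}2\Big)-\bar uA^2\Big].$$

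*Proof.* Let $K(\varphi,a)$ be the probability of answer $a$ when the bits have mean $\sin\varphi$. Let $p$ be the probability of an error in a test. By (1), the expected total increment in a probe is at least
$$\frac1{\pi n}\int_{-\varphi_0}^{\varphi_0}\sum_a\Big(\chi\,\partial_\varphi K-\tfrac12\chi^2K\Big)d\varphi-\frac{\bar uA^2}n.$$
Integrating by parts and using (2), the integral equals
$$s^2\varphi_0+\Big[\sum_a\chi K\Big]_{-\varphi_0}^{\varphi_0}=s^2\varphi_0+A_0\big(1-\sin(s\varphi_0)-K(\varphi_0,-1)-K(-\varphi_0,1)\big).$$
At $\pm\varphi_0$ the visible bits all equal $\pm1$, except with probability $n\tau/2$. So the last term is at least $2A_0(\operatorname{err}(s)-p-n\tau/2)$. Multiply by $\rho$ and add $\lambda((1-\rho)p-\beta)$. The terms involving $p$ cancel. ∎

**Lemma 2.6.** *For $t\in[0,1]$, we have $\mathbb Ee^{-t\xi}\le e^{-t\mu_0+t^2V}$, where $V=6\rho A^2/n+\lambda^2$.*

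*Proof.* Let $g(x)=e^{-x}-1+x\ge0$. It suffices to show $\mathbb E\,g(t(\xi+\lambda\beta))\le t^2V$. Tests contribute at most $t^2\lambda^2$.

In a probe, fix $\varphi$. Since $g\ge0$, we may bound the contribution by a sum over the two *fixed* answers. For a fixed answer the increment is $U-d$. Here $U=\sum_iu_i$ is a sum of independent centered variables, and $0\le d\le b:=A^2/n\le\frac12$. Hence $\mathbb Ee^{-t(U-d)}\le e^{td+t^2b}$, and
$$\mathbb E\,g(t(U-d))\le t^2b+(td+t^2b)^2\le3t^2b.\qquad∎$$

*Proof of the upper bounds in Theorem 2.2.* A member's score is at most $\ln(4/\delta)$ up to and including the round of its accusation. So a run with at most $\beta\ell$ errors has $\sum\xi\le n\ln(4/\delta)$.

Suppose $\mu_0>0$, $\varepsilon\in(0,1]$, and $\ell\ge(1+\varepsilon)n\ln(4/\delta)/\mu_0$. Put $t=\min\{1,\varepsilon\mu_0/(4V)\}$. By Lemma 2.6 and Markov's inequality, such a run has probability at most $(\delta/4)^{t\varepsilon n/2}$.

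For part 1, take $\rho=\gamma$, $s=\gamma/20$, $\tau=\gamma/(2n)$, and $\varepsilon=1$. Then $A\le2.01s$ and $\bar u\le0.21$. Also $\operatorname{err}(s)\ge\frac12-s$ and $\beta/(1-\rho)\le\frac12-\frac\gamma2$. Therefore
$$\mu_0\ge\frac\rho n\Big(\frac{16}\pi-1\Big)s^2\ge\frac{\gamma^3}{100n},\qquad V=O(\mu_0).$$

For part 2, fix $\rho,s$ with $(1-\rho)\operatorname{err}(s)>\beta$, and take $\tau=n^{-3/2}$. Then $n\tau\to0$ and $\bar u\to0$. So $\mu_0\ge(1-o(1))\rho s^2/(2n)$ and $V=O(\mu_0)$. Take $\varepsilon$ small and $\rho s^2$ close to $\kappa(\beta)$.

In both cases, Proposition 2.4 shows that the total failure probability is below $1/3$. ∎

### 2.5 Proof of Optimality

The coalition $x_1,\dots,x_n$ will be uniformly random. The *transcript* consists of the code's coins, the answers, and any auxiliary messages that the adversary records. It determines all columns and accusations.

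A *decoy* for $i$ is a rule that generates answers and messages from the past transcript and $(x_l)_{l\ne i}$. Given a stopping time $T$, let $\Lambda_i$ be the likelihood ratio of the real adversary to the decoy. We stop it at round $T$ or at the accusation of $x_i$, whichever comes first.

**Lemma 2.7.** *For every $M>0$,*
$$\Pr[\text{the run is sound and }x_i\text{ is accused by round }T]\le\Pr[\Lambda_i>M]+2\delta M.$$

*Proof.* Consider the growing set of accused users outside $\{x_l:l\neq i\}$. Let $B$ be its last value of size at most $\delta(N-n)+1$. Under the decoy, $x_i$ is uniform among $N-n+1$ users given the transcript and the other members. So $x_i\in B$ with probability at most $2\delta$.

If $x_i$ is accused while the run is still sound, then $x_i\in B$. Changing measure at that round, on the event $\Lambda_i\le M$, costs a factor of at most $M$. ∎

#### 2.5.1 The Cube

*Proof of the lower bound in part 1.* Suppose $\ell\le cn^2L/\gamma^3$, and put $s=\min\{1,\max\{4\gamma,8/\sqrt\ell\}\}$. The adversary answers with mean $\sin(\pi s\mu/2)$. Here $\mu$ is the average of the surviving bits, or $0$ if there are none.

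Let $T$ be the first round by whose end at least $n/2$ members are accused or at least $s\ell$ columns have been non-constant. If there is none, let $T=\ell$. Let $E$ be the event that at least $n/2$ members are accused by round $T$.

*Errors.* Outside $E$, either someone survives throughout or at least $s\ell$ columns are non-constant. In both cases the conditional error probabilities sum to at most $(1-s)\ell/2$. If $s=1$, there are then almost surely no errors. Otherwise $\beta\ge\frac12-\frac s4$. By Chebyshev's inequality for martingales, the probability of more than $\beta\ell$ errors without $E$ is at most $4/(s^2\ell)\le1/16$.

*Accusations.* On a constant column, the decoy answers as the real adversary does while $x_i$ survives. On other columns, let $P$ be the real answer distribution and $Q$ the one obtained by deleting $x_i$. The decoy uses $Q'=(Q+h^2)/(1+2h^2)$, where $h=\pi s/n$.

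Up to round $T$, deleting $x_i$ moves $\mu$ by at most $4/n$. Since $\sqrt{P(a)}=\sin(\frac\pi4+\frac{a\pi s\mu}4)$, we get $|\sqrt P-\sqrt Q|\le h$. Hence $|P-Q'|\le2h(\sqrt Q+h)$, and
$$\mathrm{KL}(P\|Q')\le\sum_a\frac{(P-Q')^2}{Q'}\le16h^2(1+2h^2).$$
Thus $\mathbb E\ln\Lambda_i=O(s^2(s\ell+1)/n^2)=O(cL+1)$. The negative part of a log-likelihood ratio has expectation at most $1$. So for small $c$ and $\delta$, Markov's inequality gives $\Pr[\Lambda_i>\delta^{-1/2}]\le1/20$.

By Lemma 2.7, each member is accused by round $T$ in a sound run with probability at most $1/10$. Hence $\Pr[E\text{ and sound}]\le1/5$, and the code wins with probability at most $1/5+1/16$. ∎

#### 2.5.2 The Exact Constant

Fix $\eta\in(0,1)$ and suppose $\ell\le2(1-\eta)n^2L/\kappa(\beta)$. By part 1 we may assume $\ell=\Theta(n^2L)$.

The function $\kappa$ is a supremum of affine functions, so it is continuous on $(0,\frac12)$. Choose $\varepsilon\in(0,\beta/3)$ such that $\beta'=\beta-3\varepsilon$ and $\kappa'=\kappa(\beta')$ satisfy
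$$(1-\eta)\frac{(1+2\varepsilon)^2}{1-\varepsilon}(\kappa'+3\varepsilon)\le\Big(1-\frac\eta2\Big)\kappa(\beta).\tag{3}$$
Let $R\ge2/\varepsilon^2$ be a large integer. Below, $O(\cdot)$ may depend on $\beta,\eta,\varepsilon$ but not on $R$, and $o(\cdot)$ is taken with $R$ fixed.

The next lemma is an instance of Blackwell's argument [Bla56].

**Lemma 2.8.** *There is a rule choosing $s_r\in[0,1]$ from $\rho_1,\dots,\rho_{r-1}$ such that, for every sequence $\rho_1,\dots,\rho_R\in[0,1]$,*
$$\sum_r\rho_rs_r^2\le(\kappa'+\varepsilon)R,\qquad\sum_r(1-\rho_r)\operatorname{err}(s_r)\le(\beta'+\varepsilon)R.$$

*Proof.* Let $v(s,\rho)=(\rho s^2-\kappa',\ (1-\rho)\operatorname{err}(s)-\beta')$. Given $\rho$, take the least $s$ making the second coordinate nonpositive. By the definition of $\kappa'$, the first is then nonpositive too.

Let $z$ be the coordinatewise positive part of the sum of the past vectors $v$. Each coordinate of $v$ is convex in $s$ and affine in $\rho$. So the minimax theorem gives an $s$ with $\langle z,v(s,\rho)\rangle\le0$ for all $\rho$. Playing this $s$ increases $\|z\|^2$ by at most $2$. At the end, $\|z\|\le\sqrt{2R}\le\varepsilon R$. ∎

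Choose a smooth even function $\rho:\mathbb R\to[0,1]$ with compact support in $(-1,1)$, and set
$$H(\mu)=\int_0^\mu\frac{\rho(t)\,dt}{\sqrt{1-t^2}},\qquad b(c,\mu)=\rho(\mu)\frac{(c-\mu)^2}{1-\mu^2}.$$
We choose $\rho$ so that $\frac\pi2-\varepsilon\le H(1)<\frac\pi2$. The function $b$, extended by zero, is bounded and Lipschitz in $\mu$. It satisfies $H'(\mu)^2(c-\mu)^2\le b(c,\mu)$.

> **The adversary.** Start with weights $y_i=1$ and scale $Y=1$. Split the rounds into $R$ blocks of length $B=\lfloor\ell/R\rfloor$, and answer any leftover rounds arbitrarily. Write $c_i^j$ for the bit of $x_i$ in round $j$. In block $r$:
>
> 1. Choose $s_r$ by Lemma 2.8.
> 2. In round $j$, let $\mu^j$ be the $y$-weighted average of the surviving bits, or $0$ if there are none. Answer with mean $\sin(s_rH(\mu^j))$.
> 3. After the block, pick one of its rounds $J=J_r$ uniformly. Record the message $(J,\nu)$, where $\nu$ is $\mu^J$ plus Laplace noise of scale $n^{-1/2}$. Set
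> $$\rho_r=\rho(\nu),\qquad h_r=\frac{s_r^2}{2R(\kappa'+2\varepsilon)Y^2}.$$
> 4. If $x_i$ was surviving in round $J$, multiply $y_i$ by $1-h_rb(c_i^J,\nu)$. Multiply all other weights, and $Y$, by $1-h_r\rho_r$.

The values $Y$ and $s_r$ are functions of the transcript, and $y_i$ is a function of the transcript and $x_i$. We may therefore take as decoy for $i$ the same algorithm with $x_i$ deleted. On a given transcript, the decoy and the real adversary use the same weights for the other members.

*Proof of the lower bound in part 2.* With probability $1-o(1)$, every noise value has magnitude at most $n^{-1/4}$. We first record three facts.

**(a) The scale stays large.** Block $r$ decreases $Y^2$ by at most $\rho_rs_r^2/(R(\kappa'+2\varepsilon))$. By Lemma 2.8, $Y^2\ge\varepsilon/2$ throughout. Thus $h_r=O(1/R)$. For large $R$ we have $h_r\le\varepsilon$, $h_rb\le\varepsilon$, and $0<y_i,Y\le1$.

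**(b) The weights track the scale.** The weighted average of $b(c_i^J,\mu^J)$ over the survivors is exactly $\rho(\mu^J)$. Hence, as long as the noise is small, $\sum_{i\le n}y_i=(1+o(1))nY$.

**(c) Sampled rounds are representative.** Let $f^j=O(1)$ be determined by the play through round $j$. The quantities $\sum_{j\in\text{block }r}f^j-Bf^{J_r}$ are martingale differences of size $O(\ell/R)$. Their sum is at most $\varepsilon\ell/2$, except with probability $O(1/R)$.

Let $\zeta=\varepsilon^2/2$. Let $T$ be the first round at whose end more than $\zeta n$ members are accused, a large noise value is drawn, or block $R$ ends.

*Accusations.* Consider a round $j\le T$ in which $x_i$ survives. By (a) and (b), the other survivors have total weight at least $(1-\varepsilon-o(1))nY$. So deleting $x_i$ changes $\mu^j$ by an amount $\Delta$ with
$$|\Delta|\le(1+2\varepsilon)\frac{y_i\,|c_i^j-\mu^j|}{nY}=O(1/n).$$
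The messages therefore contribute $O(R/\sqrt n)$ to $\ln\Lambda_i$.

The answer probabilities are smooth in $\mu$ and bounded away from zero, because $H(1)<\frac\pi2$. So each answer contributes $O(1/n)$ to $\ln\Lambda_i$. By Taylor expansion, the conditional mean of this contribution is
$$\tfrac12s_r^2H'(\mu^j)^2\Delta^2+O(n^{-3})\le\frac{(1+2\varepsilon)^2}{2n^2}f_i^j+O(n^{-3}),$$
where
$$f_i^j=\frac{s_r^2\,y_i^2\,b(c_i^j,\mu^j)}{Y^2}\,\mathbb 1[x_i\text{ survives in round }j].$$

When the noise is small, block $r$ decreases $y_i^2$ by at least $(1-\varepsilon)(f_i^{J_r}-o(1))/(R(\kappa'+2\varepsilon))$. The total decrease is at most $1$. By (c), except with probability $O(1/R)+o(1)$,
$$\sum_jf_i^j\le\frac{(\kappa'+3\varepsilon)\ell}{1-\varepsilon}.$$
By (3), the conditional means then sum to at most $(1-\eta/2+o(1))L$. The martingale part of $\ln\Lambda_i$ has variance $O(\ell/n^2)=O(L)$. Hence
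$$\Pr[\ln\Lambda_i>(1-\eta/4)L]=O(1/R)+o(1).$$
Apply Lemma 2.7 with $M=\delta^{-(1-\eta/4)}$, and then Markov's inequality. The probability that the run is sound and more than $\zeta n$ members are accused by round $T$ is $O(1/R)+o(1)$.

*Errors.* Suppose that the noise is small and at most $\zeta n$ members are accused by round $T$. Then someone survives through block $R$. An error requires a constant column, on which $\mu^j=\pm1$ and $\rho(\mu^j)=0$. So the conditional error probability in round $j$ is at most $(1-\rho(\mu^j))\operatorname{err}(s_r)+\varepsilon/2$.

By (c) and Lemma 2.8, these probabilities sum to at most $(\beta-\varepsilon+o(1))\ell$, except with probability $O(1/R)$. There are fewer than $R$ leftover rounds. Chebyshev's inequality now gives at most $\beta\ell$ errors, except with a further probability $o(1)$.

Altogether the code wins with probability $O(1/R)+o(1)$, which is below $2/3$ for large $R$. ∎

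## 3 Hardness of Beating a Guess

### 3.1 The Statistical Query Model

The analyst chooses a domain and a distribution $\mathcal D$, and the oracle receives $n$ independent samples. In round $j\in[k]$ the analyst submits $q^j$ and the oracle answers $a^j$. All functions are assumed measurable. Throughout this section $2\le k\le2^n$.

Following [HU14], call an oracle *natural* if it sees each query only through its values on the sample. We attack natural oracles. Appendix A removes this restriction by the standard encryption argument.

### 3.2 The Attack

Fix thresholds $1=\delta_0>\delta_1>\dots>\delta_J>0$ with $\delta_1\le\frac12$. Also fix a *plan*, which is a distribution over pairs $(\theta,\psi)$. Here $\theta\in[-1,1]^J$, and each of $\psi_1,\dots,\psi_J$ maps answers to $[-n/2,n/2]$.

> **The analyst.** Let $\mathcal D$ be uniform on $N=\lceil C(n/\delta_J+(J+\ln k)/\delta_J^2)\rceil$ users, for a large constant $C$. Each user $i$ has weights $W_i^1,\dots,W_i^J$, initially $1$. In each round:
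>
> 1. For $l=1,\dots,J$, form class $l$ from the unassigned users of smallest weight $W^l$, leaving $\lceil\delta_lN\rceil$ users unassigned.
> 2. Draw $(\theta,\psi)$ from the plan. Give the users of class $l$ independent bits $c_i$ of mean $\theta_l$. Give unassigned users $c_i=0$.
> 3. Ask the query $i\mapsto c_i$ and receive $a$.
> 4. For each $l$ and each $i$ in class $l$, multiply $W_i^l$ by
> $$\exp\big((c_i-\theta_l)\psi_l(a)/n-(1-\theta_l^2)\psi_l(a)^2/n^2\big).$$

Put $y(\theta)=\sum_l(\delta_{l-1}-\delta_l)\theta_l$. By Hoeffding's inequality, the expected number of rounds violating
$$|q^j(\mathcal D)-y(\theta^j)|\le\delta_J\tag{4}$$
is at most $1$. These rounds change the totals below by $O(1)$, so we ignore them.

### 3.3 Analysis of the Attack

Let $K_\theta$ be the distribution of the answer in a uniformly random round, given that the bias vector of that round is $\theta$. Write $K_\theta[F]$ for the expectation of a function $F$ of the answer. Derivatives act on $K$ only, never on $F$.

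The oracle sees at most $n$ bits per round. Hence $K_\theta[F]$ is a polynomial in $\theta$, and $|\partial_lK_\theta[F]|\le n\sup|F|$.

**Lemma 3.1.** *For every natural oracle and every $l$,*
$$\mathbb E_{(\theta,\psi)}\Big[(1-\theta_l^2)\big(\partial_lK_\theta[\psi_l]-K_\theta[\psi_l^2]\big)\Big]\le\frac{5n^2\ln(1/\delta_l)}k.$$

*Proof.* Let $S$ be the set of sampled users. By (1), the final value of $\mathbb E\sum_{i\in S}\ln W_i^l$ is at least $k/n$ times the left side.

The oracle does not see the bits outside $S$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the sum $Z=\sum_{i\notin S}W_i^l$ is a supermartingale. Ville's inequality shows that its maximum $Z^*$ satisfies $\mathbb E\ln(Z^*/N)\le1$.

A user placed in class $l$ is no heavier than each of at least $\delta_lN/2$ users outside $S$. One update multiplies its weight by at most $e$. So $W_i^l\le2eZ^*/(\delta_lN)$ at all times. Thus $\mathbb E\sum_{i\in S}\ln W_i^l\le n\ln(2e^2/\delta_l)\le5n\ln(1/\delta_l)$. ∎

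Let $w$ be the probability density on $|t|\le1-\frac1{nk}$ proportional to
$$\frac1{\sqrt{1-t^2}}+\frac1{n(1-t^2)}.$$
The normalizing constant is at most $\pi+\ln(2nk)/n\le5$. So, on the support of $w$,
$$\frac1{w(t)(1-t^2)}\le\min\{5n,\ 25w(t)\}.\tag{5}$$

Say that the plan *probes class $l$ at rate $\rho$* if the law of $\theta$ has a mixture component of weight $\rho$ in which $\theta_l\sim w$, independently of the other coordinates. Let $\tilde K_t$ be the average of $K_\theta$ over those other coordinates, with $\theta_l=t$.

**Lemma 3.2.** *Suppose class $l$ is probed at rate $\rho$. Let $|F(t,a)|\le2$ and $\sigma\in(0,1]$. One can choose $\psi_l$ so that, for every natural oracle,*
$$\int_{-1}^1\tilde K_t'[F(t,\cdot)]\,dt\le\sigma\int\tilde K_t[F(t,\cdot)^2]\,w(t)\,dt+O\Big(\frac{n^2\ln(1/\delta_l)}{\rho\sigma k}\Big).$$

*Proof.* On the probing component take $\psi_l=\sigma F/(25w(t)(1-t^2))$, and elsewhere take $\psi_l=0$. By (5), $|\psi_l|\le n/2$. Lemma 3.1 and (5) give the claim with the left integral restricted to the support of $w$. The rest of that integral is at most $4/k$. ∎

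The next lemma says that answers which lose money without data earn little with data.

**Lemma 3.3.** *Suppose class $l$ is probed at rate $\rho$. Let $\Pi$ be a distribution on $[-1,1]$ and let $\gamma\in(0,1]$. Suppose that for every answer $a$,*
$$|f(t,a)|\le x(a)\le1\qquad\text{and}\qquad\int f(t,a)\,\Pi(dt)\le-\gamma x(a).$$
*One can choose $\psi_l$ so that, for every natural oracle,*
$$\int\tilde K_t[f(t,\cdot)]\,\Pi(dt)\le O\Big(\frac{n^2\ln(1/\delta_l)}{\rho\gamma k}\Big).$$

*Proof.* The signed measure $m_a(dt)=f(t,a)\Pi(dt)+\gamma x(a)w(t)dt$ has nonpositive total mass. Put $F(t,a)=m_a((t,1])$, so that $|F|\le2x$ and $F^2\le4x$. Writing $\tilde K_t=\tilde K_{-1}+\int_{-1}^t\tilde K'$ and using Fubini's theorem,
$$\int\tilde K_t[f]\,\Pi(dt)+\gamma\int\tilde K_t[x]\,w\,dt\le\int\tilde K_t'[F]\,dt.$$
Apply Lemma 3.2 with $\sigma=\gamma/4$. ∎

### 3.4 Arbitrary Rewards

Let $r(y,a)\in[0,1]$ be the reward for answer $a$ when the true value is $y$. The set of answers is arbitrary, and the oracle may also reply $\bot$. For $\delta\in(0,1]$ and a distribution $\Pi_0$ on $[-1,1]$, define
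$$r^\delta(t,a)=\sup_{|y-t|\le\delta}r(y,a),\qquad v=\sup_a\int r^\delta(t,a)\,\Pi_0(dt).$$

**Theorem 3.4 (Theorem 1.2).** *For every $\gamma\in(0,1]$ there is an analyst against which every natural oracle satisfies*
$$\mathbb E\sum_{j:\,a^j\ne\bot}\big(r(q^j(\mathcal D),a^j)-v-\gamma\big)\le O\Big(\frac{n^2\ln(2/\delta)}{\gamma^2}\Big).$$

*Proof.* We may assume $v+\gamma\le1$. Take $J=1$ and $\delta_1=\delta/2$, and draw $\theta$ from $\Pi=(1-\frac\gamma2)\Pi_0+\frac\gamma2w$. By (4), the reward is at most $r^\delta(\theta,a)$.

Let $x(a)=\mathbb 1[a\ne\bot]$ and $f=(r^\delta-v-\gamma)x$. Then $\int f\,d\Pi\le-\frac\gamma2x$, and Lemma 3.3 applies. ∎

From now on, fix $\alpha\in(0,1)$ and let $m=\lceil1/\alpha\rceil$. Constants may depend on $\alpha$.

**Corollary 3.5.** *For $k\ge n^2$, an analyst can hold every natural oracle to $k/m+O((nk)^{2/3})$ $\alpha$-accurate answers in expectation.*

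*Proof.* Let $\Pi_0$ be uniform on $m$ equally spaced points from $-1$ to $1$. Choose $\delta$ with $\alpha+\delta<1/(m-1)$. No answer is within $\alpha+\delta$ of two of the points, so $v=1/m$. Take $\gamma=(n^2/k)^{1/3}$. ∎

The same $\Pi_0$ handles the other oracles mentioned in the introduction. For lists of $p$ answers it gives $v\le p/m$. If the expected number of accurate answers is always at least $1/m+2\gamma$ times the expected number of answers given, then against this analyst the latter is $O(n^2/\gamma^3)$.

### 3.5 Two Faster Rates

Let $\varepsilon=n/\sqrt k$. Both theorems below are trivial unless $\varepsilon$ is below a small constant, so we assume it is. We may assume that answers lie in $[-1,1]$.

**Theorem 3.6.** *An analyst can force every natural oracle to have expected total squared error at least $k-O(n\sqrt k)$.*

*Proof.* Take $\delta_l=2^{-l}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. *Segment $l$* consists of the vectors $(-1,\dots,-1,t,1,\dots,1)$ with $t$ in position $l$. Segments $J,J-1,\dots,1$ form a path from the corner $-\mathbf 1$ to the corner $\mathbf 1$.

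The plan picks segment $l$ with probability $\rho_l=\varepsilon l^5$ and then draws $t\sim w$. The remaining probability $\omega\ge\frac12$ is split equally between the two corners. By (4), it suffices to show that the *gain*
$$1-(y-a)^2=1-y^2+2ya-a^2,\qquad y=y(\theta),$$
has mean at most $O(\varepsilon)$.

Let $M_l=\int\tilde K_t[a^2]\,w\,dt$ on segment $l$. There $1-y^2\le8\cdot2^{-l}$. So segment $l$ contributes at most $\rho_l(8\cdot2^{-l}+2\sqrt{M_l})$ to the mean gain.

With $d=1-\delta_J$, the corners contribute
$$\omega(1-d^2)+\omega K_{\mathbf 1}\big[da-\tfrac12a^2\big]-\omega K_{-\mathbf 1}\big[da+\tfrac12a^2\big].$$
Choose $b_l\ge1/(2l^2)$ summing to $1$. Let $z$ increase from $-\frac12$ to $\frac12$ along the path, with $dz=b_lw(t)\,dt$ on segment $l$. Put $F=\omega(da-za^2)$. By the fundamental theorem of calculus, the last two terms above sum to
$$\sum_l\Big(\int\tilde K_t'[F]\,dt-\omega b_lM_l\Big).$$

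Since $F^2\le\frac94a^2$, Lemma 3.2 with $\sigma=b_l/9$ bounds the $l$-th summand by $O(\varepsilon^2l/(\rho_lb_l))-b_lM_l/4$. Finally, $2\rho_l\sqrt{M_l}-b_lM_l/4\le4\rho_l^2/b_l$. The mean gain is therefore at most
$$2\varepsilon+\sum_{l\le J}O\big(\varepsilon l^52^{-l}+\varepsilon l^{-2}+\varepsilon^2l^{12}\big)=O(\varepsilon).\qquad∎$$

When $1/\alpha$ is an integer, intervals of length $2\alpha$ tile $[-1,1]$. The analyst can then spread the true answer over the whole range without helping the oracle, so tracing becomes free.

**Theorem 3.7.** *If $\alpha=1/m$, an analyst can hold every natural oracle to $k/m+O(n\sqrt k)$ $\alpha$-accurate answers in expectation.*

*Proof.* Partition $[-1,1]$ into $m$ equal cells. Let $x(a)\le1/m$ be the distance from $a$ to the nearest cell center.

Take $J=2$, $\delta_1=1/(8m)$, and $\delta_2=\varepsilon$. Write $t=\theta_2$ and $z=(1-\delta_1)\theta_1+\delta_1t$. Given $t$, the value $z$ ranges over an interval $I_t$. By (4), an accurate answer satisfies $|z-a|\le\alpha+2\varepsilon$. Let $r$ be the indicator of this inequality.

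*Densities.* Define a density $d$ whose value at relative position $u\in[0,1]$ in cell $l$ is
$$\frac12\Big(1+\frac{m+1-2l}{2m}(1-2u)\Big)\in\Big[\frac14,\frac34\Big].$$
Each cell has mass $1/m$. An interval of length $2\alpha$ starting at position $u$ in a cell $l<m$ has mass $1/m-u(1-u)/m^2$. An interval that leaves $[-1,1]$ has mass at most $1/m-x(a)/4$, where $a$ is its center. In both cases,
$$d([a-\alpha,a+\alpha])\le\frac1m-\frac{x(a)}{4m}.\tag{6}$$

We now define densities $d_t$ on $I_t$, with values in $[\frac18,\frac32]$, that give each cell mass $1/m$.

- For $|t|<1$, make $d_t$ constant on the intersection of each cell with $I_t$.
- To get $d_1$, set $d$ to zero on $[-1,-1+2\delta_1)$ and double it on $(1-2\delta_1,1]$. Rescale it on the rest of each end cell to restore that cell's mass. The rescaling factors are within $3/13$ of $1$.
- Let $d_{-1}=2d-d_1$.

*The plan.* Let $\rho=1/(20m)$. Draw $t$ from $\Pi=(1-\rho)\mathrm{Unif}\{\pm1\}+\rho w$, and then draw $z\sim d_t$. Given $t$, the density $p_t$ of $\theta_1$ lies in $[\frac1{10},\frac32]$. So class 2 is probed at rate $\rho/5$, with $\theta_1$ uniform.

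*Class 1.* Let $R_t(a)=\int rp_t\,d\theta_1$, and define
$$F_t(\theta_1,a)=\int_{\theta_1}^1\big(rp_t-\tfrac12R_t(a)\big).$$
This vanishes at $\theta_1=\pm1$, so $|F_t|\le\frac32(1-\theta_1^2)$. Take $\psi_1=\varepsilon F_t/(p_t\cdot(1-\theta_1^2))$, which has magnitude at most $15\varepsilon$. Lemma 3.1 gives
$$\mathbb E_t\int\partial_1K_\theta[F_t]\,d\theta_1\le O(\varepsilon).$$
Integrating by parts, the left side is the mean of $r$ minus $\mathbb E_t\tilde K_t[R_t]$.

*Class 2.* Let $f(t,a)=d_t([a-\alpha,a+\alpha])-1/m$. Then $R_t\le1/m+f+6\varepsilon$ and $|f|\le2x$. By (6),
$$\int f\,d\Pi\le-\frac{(1-\rho)x}{4m}+2\rho x\le-\frac x{8m}.$$
Lemma 3.3, with $2x$ in place of $x$, gives $\mathbb E_t\tilde K_t[f]\le O(\varepsilon^2\ln(1/\varepsilon))$. Hence the mean of $r$ is at most $1/m+O(\varepsilon)$. ∎

## 4 Matching Oracles

**Theorem 4.1.** *For each $\alpha\in(0,1)$ there is $c>0$ such that the following holds for large $n$ and $n^2\le k\le2^{cn}$. Each guarantee below is achieved, in expectation and against every analyst, by an efficient natural oracle.*

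1. *If $1/\alpha\notin\mathbb Z$: at least $k/m+\Omega((nk)^{2/3})$ answers are $\alpha$-accurate.*
2. *If $1/\alpha\in\mathbb Z$: at least $k/m+\Omega(n\sqrt k)$ answers are $\alpha$-accurate.*
3. *The total squared error is at most $k-\Omega(n\sqrt k)$.*

Together with Section 3 and Appendix A, this proves Theorem 1.1.

### 4.1 Oracles That Retire

Fix answer distributions $P_\mu$ for $\mu\in[-1,1]$, and a function $h:[-1,1]\to[\frac1k,\frac12]$. Also fix a *guess*: an answer distribution whose expected reward is at least $v$ for every true value.

On a query with empirical mean $\mu$, the oracle answers from $P_\mu$ and then *retires* with probability $h(\mu)$. Once retired, it always uses the guess. Let $X(y,\mu)$ be the expected reward of $P_\mu$ at true value $y$, minus $v$.

**Lemma 4.2.** *Let $\eta\in(0,1]$, $C\ge1$, $G>0$, and $c_0=\eta^2/(32(1+C))$. Suppose that $\ln(2k)\le c_0n$ and:*

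- *(i) $X(y,\mu)\ge Gh(\mu)$ when $|y-\mu|\le\eta$, and $X(y,\mu)\ge-CGh(\mu)$ always.*
- *(ii) When $|\mu-\mu'|\le2/n$,*
$$\mathrm{KL}(P_\mu\|P_{\mu'})+\mathrm{KL}\big(\mathrm{Ber}(h(\mu))\,\|\,\mathrm{Ber}(h(\mu'))\big)\le c_0h(\mu).$$

*Then the expected total reward is at least $vk+G/4$.*

*Proof.* Fix $\mathcal D$ and the analyst's coins. Let $\mathcal T$ be the transcript, including the time of retirement. Let $H$ be the sum of $h(\mu^j)$ over the rounds that use the data. Then $\mathbb EH$ is the probability of retiring, which lies in $[\frac12,1]$.

By the chain rule and (ii), replacing one sample point changes the law of $\mathcal T$ by KL divergence at most $c_0$. The sample points $x_i$ are independent, so
$$I(x;\mathcal T)\le\sum_iI(x_i;\mathcal T\mid x_{-i})\le c_0n.$$

Call a query *bad* if its empirical and true means differ by more than $\eta$. If $\mathcal T$ were independent of the sample, a bad query would occur with probability at most $2ke^{-n\eta^2/2}$. By data processing, the actual probability $p$ satisfies
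$$p\le\frac{c_0n+\ln2}{n\eta^2/2-\ln(2k)}\le\frac{8c_0}{\eta^2}=\frac1{4(1+C)}.$$

Let $H'$ be the part of $H$ from the first bad query onward. The oracle retires at most once, so $\mathbb EH'\le p$. By (i), the expected reward exceeds $vk$ by at least $G(\mathbb EH-(1+C)\mathbb EH')\ge G/4$. ∎

In each application $\ln h$ is $O(\ln k)$-Lipschitz. Bounding KL by $\chi^2$, the second term in (ii) is then $O((\ln k)^2/n^2)\,h(\mu)$. This is at most $c_0h(\mu)/2$ when $k\le2^{cn}$ and $c$ is small. So we need only check (i) and the first term of (ii).

### 4.2 Proof of Theorem 4.1

Partition $[-1,1]$ into $m$ equal cells. In parts 1 and 2 the guess is a uniformly random cell center, so $v=1/m$. Let $c_1>0$ be a sufficiently small constant.

**Part 1.** Let $\eta=(\alpha-1/m)/3>0$ and $\gamma=c_1(n^2/k)^{1/3}$. With probability $1-\gamma$, the distribution $P_\mu$ uses the guess. Otherwise it outputs the center nearest to $\mu+U$, where $U$ is uniform on $[-\eta/2,\eta/2]$.

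Let $D(\mu)$ be the distance from $\mu$ to the nearest boundary between two cells. Suppose $|y-\mu|\le\eta$. The second kind of answer is then always accurate, so $X\ge\gamma/2$. If also $D(\mu)\le2\eta$, then two centers are accurate, so $X\ge1/m$. For all $y$ and $\mu$ we have $X\ge-\gamma/2$.

Set $G=\gamma k/2$. Let $h=1/(mG)$ where $D\le\eta$ and $h=1/k$ where $D\ge2\eta$, and interpolate $\ln h$ linearly in between. Then (i) holds with $C=1$.

The divergence $\mathrm{KL}(P_\mu\|P_{\mu'})$ vanishes unless $D(\mu)\le\eta$. In that case it is $O(\gamma^2/n^2)=O(c_1^3)\,h(\mu)$, since every center has probability at least $(1-\gamma)/m$. So (ii) holds, and $G=\Omega((nk)^{2/3})$.

**Part 2.** Let $\eta=1/(8m^2)$, $\gamma=c_1n/\sqrt k$, and $h\equiv1/k$. The distribution $P_\mu$ spreads mass $\gamma/4$ uniformly over the $m-1$ interior cell boundaries, and the rest uniformly over the centers. It then moves mass $\gamma\mu$ from the first center to the last.

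Suppose $|y-\mu|\le\eta$. If $|y|\le1-\alpha$, some boundary is accurate, and
$$X\ge\frac\gamma{4(m-1)}-\frac\gamma{4m}-\gamma\eta\ge\gamma\eta.$$
Otherwise $y$ lies in an end cell and $|y|\ge\frac12$, so $X\ge\gamma(\frac12-\eta)-\frac\gamma{4m}\ge\gamma\eta$. For all $y$ and $\mu$ we have $X\ge-2\gamma$.

So (i) holds with $G=\eta\gamma k=\Omega(n\sqrt k)$ and $C=2/\eta$. Also $\mathrm{KL}(P_\mu\|P_{\mu'})=O(\gamma^2/n^2)=O(c_1^2)/k$, which gives (ii).

**Part 3.** The reward is $-(y-a)^2$, the guess is $0$, and $v=-1$. Let $\eta=1/8$ and $\gamma=c_1n/\sqrt k$. Let $t(\mu)$ be $4\mu$ clipped to $[-1,1]$. The distribution $P_\mu$ is supported on $\pm\sqrt\gamma$ and has mean $\gamma t(\mu)$. Then
$$X=1-y^2+2\gamma y\,t(\mu)-\gamma\ge-3\gamma.$$
When $|y-\mu|\le\eta$, we have $X\ge1/8$ if $|\mu|\le\frac34$, and $X\ge\gamma/4$ otherwise.

Set $G=\gamma k/4$. Let $h=1/(8G)$ for $|\mu|\le\frac12$ and $h=1/k$ for $|\mu|\ge\frac34$, and interpolate $\ln h$ linearly. Then (i) holds with $C=12$.

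The divergence $\mathrm{KL}(P_\mu\|P_{\mu'})$ vanishes for $|\mu|>\frac12$. Otherwise it is $O(\gamma/n^2)=O(c_1^2)\,h(\mu)$. So (ii) holds, and $G=\Omega(n\sqrt k)$. ∎

## Appendix A: From Natural Oracles to General Oracles

We use the reduction of [HU14, SU15]. Replace user $i$ by the point $(i,sk_i)$, where the $sk_i$ are independent secret keys. A query with values $c_i\in\{-1,0,1\}$ is presented as a circuit containing the encryptions of $c_i$ under $sk_i$. On input $(i,sk)$, the circuit decrypts the $i$-th ciphertext with $sk$. The true answer is unchanged.

**Unbounded oracles.** Let each key be a one-time pad in $\mathbb Z_3^k$. The ciphertexts of unsampled users are uniform and independent of their values. A natural oracle can therefore simulate the view of any oracle exactly. All results of Section 3 follow for arbitrary oracles in dimension $O(k+\log N)$.

**Efficient oracles.** Let $n$ and $k$ be polynomial in the dimension, and use a semantically secure private-key scheme, which exists if one-way functions do. In Corollary 3.5 and Theorems 3.6 and 3.7, $N$ is polynomial. Take the thresholds $\alpha+\delta$ and $\alpha+2\varepsilon$ to be rational, perturbing $\delta$ and $\varepsilon$ slightly if needed. The plans can then be sampled and evaluated in polynomial time to within $2^{-n}$, except with probability $2^{-n}$. This changes Lemma 3.1 by a negligible amount.

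Now replace the ciphertexts of unsampled users by encryptions of $0$. A natural oracle can simulate the resulting view. The rewards bounded in those three proofs are efficiently computable from the biases and the answers. By semantic security, the replacement changes their expected totals negligibly. The three bounds therefore hold for every efficient oracle.
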